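\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\PW}{\mathit{PW}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Recovery of Bandlimited Signals from\\ Lowpass-Filtered Delta-Ramp Time Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A delta-ramp encoder represents a bandlimited signal by the instants at which the sum of the signal and a ramp first reaches equally spaced levels. The offsets of these instants from a uniform grid are samples of an amplitude-time function that is in general not bandlimited. We ask whether its out-of-band content is needed for recovery. If the mean firing rate is at least the Nyquist rate, we show that a finite-energy signal is determined by the offsets after they have been lowpass filtered to exactly the signal bandwidth. No bound on amplitude or slope is required, and neither the rate nor the cutoff can be lowered. If the rate is strictly above the Nyquist rate and the filter is smooth and has a guard band, bounded signals are determined by the filtered and decimated offsets. They obey a local Lipschitz estimate whose constant depends on the amplitude bound but not on the duration. Without a guard band, at rates strictly above the Nyquist rate and for sufficiently small signal slopes, duration-independent stability has a sharp threshold: a peak timing offset of half a Nyquist interval. Under explicit conditions on amplitude and rate, we also obtain a globally convergent decoder and prove local convergence of the iterative amplitude sampling reconstruction algorithm.
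\end{abstract}

\section{Introduction}
\IEEEPARstart{U}{niform} samples of a bandlimited signal, taken above the Nyquist rate, can be lowpass filtered and decimated without loss because there is nothing outside the band to remove. This reasoning is unavailable for the delta-ramp encoder of Mart\'inez-Nuevo, Lai, and Oppenheim \cite{MLO}. That encoder adds a ramp to a signal $f$, forming $g(t)=\alpha t+f(t)$, and records the times $t_n$ at which $g$ reaches the levels $n\Delta$. When $g$ is increasing, the offsets $t_n-n\Delta/\alpha$ are uniform samples of the amplitude-time function $h(u)=g^{-1}(u)-u/\alpha$. For a nonzero, decaying, bandlimited $f$, the function $h$ fails to be bandlimited for every sufficiently steep ramp, with at most one exception \cite[Theorem 3]{MLO}. A lowpass filter therefore discards part of $h$, and sampling aliases what remains. It is natural to ask whether any information about $f$ is lost.

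Recovery from complete time codes has been studied extensively through irregular sampling and frames \cite{FG,LT}, by pseudo-inversion \cite{TR}, and recently in shift-invariant spaces \cite{NKE}. These methods use the individual firing times to set up linear equations for the signal. After filtering, those times are unknown and the problem is nonlinear. The iterative amplitude sampling reconstruction (IASR) algorithm, evaluated by simulation in \cite{MLO}, also starts from the complete code.

The closest precedent for our question is the companding theorem of Beurling, published by Landau and Miranker \cite{LM}: if $\Phi$ is strictly increasing, the in-band part of $\Phi(f(t))$ determines a bandlimited $f$, provided both have finite energy. Extensions based on monotone operators appear in \cite{Sun}. The proof uses the fact that $\Phi(f_1)-\Phi(f_2)$ and $f_1-f_2$ have the same sign at every instant. In amplitude sampling the sign changes are moved by a signal-dependent warp, and that argument fails.

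A second precedent is the Sturm--Hurwitz principle that a highpass signal must change sign often. On the real line it is due to Logan \cite{Logan} and to Eremenko and Novikov \cite{EN}, and robust versions on the circle are given in \cite{Jiang}. Combined with Lemma~\ref{lem:compare} below, it gives uniqueness for periodic signals, and for filters whose passband is strictly wider than the signal band. A comparison of densities of sign changes does not settle the case in which the two bands are equal, and it is not a stability estimate.

This paper treats both issues. Section~\ref{sec:codes} describes the filtered code. Section~\ref{sec:critical} proves uniqueness at the exact bandwidth for finite-energy signals and all rates at or above the Nyquist rate. Section~\ref{sec:guard} proves stability for bounded signals when there is a guard band and the rate exceeds the Nyquist rate. Neither of these two results needs $g$ to be monotonic. Section~\ref{sec:threshold} finds the amplitude at which a guard band becomes necessary for slowly varying signals, and Section~\ref{sec:recon} discusses algorithms.

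All source signals are real and bandlimited to $\sigma$ rad/s, and $\alpha>0$. Replacing $f(t)$ by $(\sigma/\alpha)f(t/\sigma)$, we work throughout with
\begin{equation}
\sigma=\alpha=1 .
\end{equation}
An amplitude bound $A$ and a step $\Delta$ then stand for $A\sigma/\alpha$ and $\Delta\sigma/\alpha$. The mean firing rate equals the Nyquist rate when $\Delta=\pi$, and the hypothesis $\alpha>A\sigma$ of \cite{MLO} reads $A<1$. We write $\hat f(\xi)=\int f(t)e^{-i\xi t}\dd t$ and use $\|\cdot\|$ for the $L^2$ norm. Among real functions with spectrum in $[-1,1]$, $\PW$ denotes those in $L^2$ and $\B_A$ those bounded by $A$. Bernstein's inequality gives $\|f'\|_\infty\le A$ on $\B_A$ \cite{Boas}. On $\PW$ we have $\|f'\|\le\|f\|$ and $\|f\|_\infty\le\|f\|$. The positive constants $C$ and $c$ may change from line to line.

\section{Lowpass-Filtered Time Codes}
\label{sec:codes}
\subsection{The Encoder and the Filter}
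The encoder fires when $g(t)=t+f(t)$ first reaches the next level, whether or not $g$ is monotonic. For bounded $f$ we therefore define
\begin{equation}
G(u)=\min\{t:g(t)=u\},\qquad h(u)=G(u)-u=-f(G(u)),
\end{equation}
so that $t_n=G(n\Delta)$. If $g$ is strictly increasing, then $G=g^{-1}$ and $h$ is the function considered in \cite{MLO}.

For $\Delta>0$, let $\mu_\Delta$ be the measure with mass $\Delta$ at every point $n\Delta$. Let $\mu_0$ be Lebesgue measure, which corresponds to observing $h$ without sampling. Denote the norm of $L^2(\mu_\Delta)$ by $\|\cdot\|_\Delta$. The ideal lowpass filter and the filtered code are
\begin{equation}
L_\Delta x(t)=\int x(u)\frac{\sin(t-u)}{\pi(t-u)}\dd\mu_\Delta(u),\qquad Y_\Delta f=-L_\Delta h .
\end{equation}
The sign is chosen so that $Y_\Delta f\approx f$ for small signals. For $0\le\Delta\le\pi$ and $w\in\PW$, the sampling theorem gives
\begin{equation}
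\label{eq:L}
\|L_\Delta x\|\le\|x\|_\Delta,\qquad L_\Delta w=w,\qquad \langle L_\Delta x,w\rangle=\int xw\dd\mu_\Delta .
\end{equation}

Call a function $s$ \emph{$\gamma$-expanding} if $s(u')-s(u)\ge\gamma(u'-u)$ whenever $u'>u$, where $\gamma>0$. For such $s$ and $w\in\PW$,
\begin{equation}
\label{eq:PP}
\|w\circ s\|_\Delta^2\le(\gamma^{-1}+2\Delta)\|w\|^2 .
\end{equation}
For $\Delta=0$ this is a change of variables. For $\Delta>0$ it follows by applying
\begin{equation}
\label{eq:sob}
\max_I|w|^2\le\int_I\big(|I|^{-1}|w|^2+2|ww'|\big)
\end{equation}
to the nonoverlapping intervals $I=[s(n\Delta),s(n\Delta)+\gamma\Delta]$. We also use the error bound for the midpoint rule,
\begin{equation}
\label{eq:quad}
\Big|\int\Phi\dd\mu_\Delta-\int\Phi\dd u\Big|\le\frac\Delta2\|\Phi'\|_1\qquad(\Phi,\Phi'\in L^1).
\end{equation}

\subsection{Comparison of Two Codes}
Given two signals $f_1$ and $f_2$, we always write
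\begin{equation}
v=f_1-f_2,\qquad \eta=h_2-h_1,\qquad \tau=\min(G_1,G_2),\qquad \delta(u)=\tau(u)-u .
\end{equation}
The difference of the codes is a warped and positively weighted copy of the difference of the signals.

\begin{lemma}
\label{lem:compare}
Let $f_1,f_2\in\B_A$ satisfy $\|f_j'\|_\infty\le\beta$, where $\beta$ may exceed $1$. Then $G_1$, $G_2$, and $\tau$ are $(1+\beta)^{-1}$-expanding, $|\delta|\le A$, and
\begin{equation}
\label{eq:secant}
\eta(u)=\rho(u)\,v(\tau(u)),\qquad (1+\beta)^{-1}\le\rho(u)<\infty,
\end{equation}
where
\begin{equation}
\label{eq:rho}
\Big|\frac1{\rho(u)}-1\Big|\le\max_{j=1,2}\int_0^1\big|f_j'\big((1-s)G_1(u)+sG_2(u)\big)\big|\dd s .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Each $G_j$ is an increasing right inverse of the $(1+\beta)$-Lipschitz function $g_j$, and $|h_j|\le A$. This gives the first assertions. Suppose that $G_1(u)<G_2(u)$. Since $g_2<u$ to the left of $G_2(u)$,
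\[
0<u-g_2(G_1(u))=v(\tau(u))=\eta(u)\Big[1+\int_0^1f_2'\big((1-s)G_1(u)+sG_2(u)\big)\dd s\Big].
\]
The bracket is therefore positive, and we call it $1/\rho(u)$. The case $G_2(u)<G_1(u)$ is symmetric. If $G_1(u)=G_2(u)$, then $\eta(u)=v(\tau(u))=0$ and we set $\rho(u)=1$.
\end{IEEEproof}

In particular, (\ref{eq:PP}) shows that $Y_\Delta$ is well defined on $\PW$, and $Y_\Delta f_1-Y_\Delta f_2=L_\Delta\eta$.

\section{Filtering to the Signal Bandwidth}
\label{sec:critical}
Our main result is a counterpart of the companding theorem for the delta-ramp encoder.

\begin{theorem}
\label{thm:critical}
Let $f_1,f_2\in\PW$.
\begin{itemize}
\item[(a)] If $0<\Delta\le\pi$ and $Y_\Delta f_1=Y_\Delta f_2$, then $f_1=f_2$.
\item[(b)] If $0\le\Delta\le\pi$ and $\|f_j'\|_\infty\le\beta<1$ for $j=1,2$, then
\begin{equation}
\label{eq:energy}
\|f_1-f_2\|\le2\exp\!\big(C_\beta(\|f_1\|^2+\|f_2\|^2)\big)\,\|Y_\Delta f_1-Y_\Delta f_2\|,
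\end{equation}
where $C_\beta$ depends only on $\beta$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:critical} contains the proof.

Part (b) with $\Delta=0$ complements \cite[Theorem 3]{MLO}. Among the signals considered there, the restriction of $\hat h$ to the band $|\xi|\le\sigma/\alpha$ determines $f$, and hence the rest of $\hat h$. Part (a) shows that aliasing does not destroy this information, even at the Nyquist rate.

The proof expresses a periodized determinant as the mean of a positive random variable. This uses the Cauchy--Binet argument of total positivity \cite{Karlin}, in the form familiar from biorthogonal ensembles \cite{Borodin}. Positivity alone could be lost as the period grows. We bound the determinant from below by Jensen's inequality, and the term that is linear in the timing offsets cancels. The remaining terms are controlled by the signal energy.

Neither the rate nor the cutoff can be reduced, even for small signals.

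\begin{proposition}
\label{prop:sharp}
If $\Delta>\pi$, there are nonzero $f\in\PW$ of arbitrarily small norm with the same firing times as the zero signal. If $0\le\Delta\le\pi$ and $0<\Omega<1$, there are nonzero $f\in\PW$ of arbitrarily small norm for which the Fourier transform of $Y_\Delta f$ vanishes on $[-\Omega,\Omega]$.
\end{proposition}

This is proved at the end of Appendix~\ref{app:recon}.

\section{Filtering and Decimation with a Guard Band}
\label{sec:guard}
The constant in (\ref{eq:energy}) deteriorates for long signals. Above the Nyquist rate, an arbitrarily narrow guard band removes this dependence and also removes the slope condition. Fix $0<T<\pi$ and $1<\Omega<\pi/T$. Let $\kappa$ be a real, even Schwartz function such that $\hat\kappa=1$ on $[-\Omega,\Omega]$ and $\hat\kappa=0$ outside $[-\pi/T,\pi/T]$. The filtered and decimated code is
\begin{equation}
y_m(f)=-\int h(u)\,\kappa(mT-u)\dd\mu_\Delta(u),\qquad m\in\mathbb Z .
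\end{equation}
Its rate $1/T$ can be arbitrarily close to the Nyquist rate.

\begin{theorem}
\label{thm:guard}
Let $A>0$, $0<\Delta_0<\pi$, and $\nu>1$. There is a constant $C$, depending only on $A,\Delta_0,\nu,\Omega,T$, such that
\begin{equation}
\label{eq:local}
|f_1(t)-f_2(t)|\le C\sum_{m\in\mathbb Z}\frac{|y_m(f_1)-y_m(f_2)|}{(1+|t-mT|)^\nu}
\end{equation}
for all $0\le\Delta\le\Delta_0$, all $f_1,f_2\in\B_A$, and all $t\in\R$.
\end{theorem}

Appendix~\ref{app:guard} contains the proof.

By Schur's test, $\|f_1-f_2\|_{L^p}\le C\|y(f_1)-y(f_2)\|_{\ell^p}$ for every $1\le p\le\infty$. When $A>1$, the function $g$ may turn back and the firing times may depend discontinuously on $f$. The inverse map is nevertheless Lipschitz.

The estimate also shows that timing errors matter only through their lowpass part, regarded as a sequence in $n$. Suppose the $t_n$ are rounded to a clock with $r$th-order noise shaping, as is done for amplitudes in sigma-delta conversion \cite{DD}. The errors are then the $r$th differences of a sequence bounded by some $\epsilon$. Summation by parts shows that each $y_m$ changes by at most $\epsilon\Delta^r\|\kappa^{(r)}\|_1$. By (\ref{eq:local}), every signal in $\B_A$ that fits the perturbed data to this tolerance is uniformly within $O(\epsilon\Delta^r)$ of the source.

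\section{An Amplitude Threshold for Stability}
\label{sec:threshold}
We now return to the ideal filter and ask when the energy can be removed from (\ref{eq:energy}). Let $\mathcal C(A,\beta)$ consist of the signals $f\in\PW\cap\B_A$ with $\|f'\|_\infty\le\beta$, and define
\begin{equation}
S_\Delta(A,\beta)=\inf\Big\{\frac{\|Y_\Delta f_1-Y_\Delta f_2\|}{\|f_1-f_2\|}:\ f_1,f_2\in\mathcal C(A,\beta),\ f_1\ne f_2\Big\}.
\end{equation}

\begin{theorem}
\label{thm:threshold}
Let $0\le\Delta<\pi$.
\begin{itemize}
\item[(a)] If $0<A<\pi/2$, then $S_\Delta(A,\beta)\ge\frac12\cos A$ for all sufficiently small $\beta>0$.
\item[(b)] If $A>\pi/2$, then $S_\Delta(A,\beta)=0$ for every $\beta>0$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:threshold} contains the proof.

In the original units the threshold is $A/\alpha=\pi/(2\sigma)$, a peak timing offset of half a Nyquist interval. For comparison, Kadec's theorem on jittered sampling at the Nyquist rate has a threshold of one quarter of that interval \cite{Kadec}. The instability in (b) comes from phase modulation. A large slow component modulates a weak component near the band edge and moves almost all of its energy just outside the band. Theorem~\ref{thm:critical} says that it cannot move all of it.

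\section{Reconstruction from Filtered Codes}
\label{sec:recon}
In the amplitude range $A<1$ of \cite{MLO}, the filtered code can be inverted by a simple iteration if the rate is high enough. Set
\begin{equation}
q=\min\Big\{A+\frac{\Delta}{(1-A)^{5/2}},\ \frac{6A}{1-A}\Big\}.
\end{equation}
Let $\Pi$ be the nearest-point projection in $L^2$ onto the closed convex set $\PW\cap\B_A$. Given data $y\in\PW$, consider the following projected form of the Landau--Miranker iteration \cite{LM}:
\begin{equation}
\label{eq:iter}
f^{(k+1)}=\Pi\big(f^{(k)}+y-Y_\Delta f^{(k)}\big).
\end{equation}
In our notation, the IASR algorithm of \cite{MLO} is
\begin{equation}
\label{eq:IASR}
f^{(k+1)}=f^{(k)}-L_0\big[z\circ(\mathrm{id}+z)^{-1}\big],
\end{equation}
where $z$ is the sinc interpolant, with spacing $\Delta$, of the residuals $h(n\Delta)-h^{(k)}(n\Delta)$.

\begin{theorem}
\label{thm:recon}
Let $0<A<1$ and $0\le\Delta\le\pi$. For $f_1,f_2\in\PW\cap\B_A$,
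\begin{equation}
\label{eq:contr}
\|Y_\Delta f_1-Y_\Delta f_2-(f_1-f_2)\|\le q\|f_1-f_2\|.
\end{equation}
If $q<1$ and $f\in\PW\cap\B_A$, the following also hold.
\begin{itemize}
\item[(a)] From any $f^{(0)}\in\PW\cap\B_A$, the iterates (\ref{eq:iter}) satisfy
\[
\|f^{(k)}-f\|\le q^k\|f^{(0)}-f\|+\frac{\|y-Y_\Delta f\|}{1-q}.
\]
\item[(b)] If $\Delta>0$, $\|f\|_\infty<A$, and $f^{(0)}\in\PW$ is sufficiently close to $f$, then the iterates (\ref{eq:IASR}) are well defined and converge to $f$ geometrically, with asymptotic ratio at most $q$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:recon} contains the proof.

The condition $q<1$ holds for every $A<1$ once $\Delta<(1-A)^{7/2}$. For $A<1/7$ it holds at all rates down to the Nyquist rate.

\section{Conclusion}
At or above the Nyquist rate, the in-band part of a delta-ramp time code determines every finite-energy bandlimited source. Strictly above that rate, a guard band makes recovery local and Lipschitz for any fixed amplitude bound. Without a guard band, slowly varying signals lose uniform stability once the timing offsets may exceed half a Nyquist interval. We have not determined the corresponding threshold for general slopes. We also have not given an efficient decoder when $q\ge1$ or $A\ge1$, and our convergence result for IASR is only local.

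\appendices
\section{Proof of Theorem \ref{thm:critical}}
\label{app:critical}
We begin with a linear statement about jittered samples that are filtered as if they were uniform. Put $\psi(s)=s-1-\log s\ge0$ and $(\nabla\delta)_n=\delta_{n+1}-\delta_n$. Sequences are regarded as functions on $\Delta\mathbb Z$.

\begin{proposition}
\label{prop:linear}
Let $0<\Delta\le\pi$ and $0<\gamma<1$. Suppose that $\tau_n=n\Delta+\delta_n$, $\tau_{n+1}-\tau_n\ge\gamma\Delta$, and $\rho_n>0$, where $(\delta_n)$ and $(\rho_n-1)$ belong to $\ell^2$. Set
\[
\Gamma=\frac\Delta\pi\sum_n\psi(\rho_n^2)+\gamma^{-2}\|\delta\|_{\ell^2}\|\nabla\delta\|_{\ell^2}<\infty .
\]
Then $\|L_\Delta(\rho_nv(\tau_n))\|^2\ge e^{-1-\Gamma}\|v\|^2$ for every $v\in\PW$.
\end{proposition}

\begin{IEEEproof}
Let $N=2K+1$ be large, and put $d=\lfloor N\Delta/2\pi\rfloor\le K$, $m=2d+1$, and $\xi_k=2\pi k/(N\Delta)$. Since $\delta_n\to0$, we may assume that $\tau_{-K}+N\Delta-\tau_K\ge\gamma\Delta$. For $|n|\le K$ and $|k|\le d$, define
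\[
U_{nk}=N^{-1/2}e^{i\xi_kn\Delta},\qquad V_{nk}=N^{-1/2}\rho_ne^{i\xi_k\tau_n},\qquad B=U^*V .
\]
The columns of $U$ are orthonormal. In Steps 1--3, the indices $n,n'$ range over $-K,\dots,K$.

\textit{Step 1.} We write $\det B$ as a mean. For a set $J$ of $m$ rows, let $p(J)=|\det U_J|^2$. By the Cauchy--Binet formula these numbers sum to one. For $n<n'$ put
\[
x=\frac{\pi(n'-n)}N,\qquad \epsilon=\frac{\pi(\delta_{n'}-\delta_n)}{N\Delta}.
\]
Vandermonde's formula gives
\[
\det\big(e^{i\xi_ks_j}\big)_{1\le j\le m,\,|k|\le d}=\prod_{j<j'}2i\sin\frac{\pi(s_{j'}-s_j)}{N\Delta}.
\]
A second application of the Cauchy--Binet formula therefore yields
\begin{equation}
\label{eq:CB}
\det B=\sum_Jp(J)\prod_{n\in J}\rho_n\prod_{\substack{n<n'\\n,n'\in J}}\frac{\sin(x+\epsilon)}{\sin x}.
\end{equation}
The separation of the $\tau_n$ gives $x+\epsilon\ge\gamma x$ and $\pi-x-\epsilon\ge\gamma(\pi-x)$. By concavity of the sine, $\sin(x+\epsilon)\ge\gamma\sin x>0$. Every factor in (\ref{eq:CB}) is thus positive, and Taylor's theorem gives
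\begin{equation}
\label{eq:taylor}
\log\frac{\sin(x+\epsilon)}{\sin x}\ge\epsilon\cot x-\frac{\epsilon^2}{2\gamma^2\sin^2x}.
\end{equation}

\textit{Step 2.} We bound the determinant from below. Under $p$, the probability that $J$ contains a given set is the corresponding principal minor of $UU^*$ \cite{Lyons}. Hence each index has probability $m/N$, and a pair with $n'-n=j$ has probability
\[
p_j=\frac{m^2}{N^2}-\frac{\sin^2(\pi mj/N)}{N^2\sin^2(\pi j/N)}\le\frac{m^2}{N^2}.
\]
Jensen's inequality, applied to (\ref{eq:CB}), and (\ref{eq:taylor}) imply
\begin{equation}
\label{eq:jensen}
\log\det B\ge\frac mN\sum_n\log\rho_n+\sum_{n<n'}p_{n'-n}\,\epsilon\cot x-\frac{m^2}{2\gamma^2N^2}\sum_{n<n'}\frac{\epsilon^2}{\sin^2x}.
\end{equation}
In the middle sum, the coefficient of each $\delta_n$ is a multiple of $\sum_{j=1}^{N-1}p_j\cot(\pi j/N)$. This is zero because $p_j=p_{N-j}$.

For the last sum, let $\tilde\delta=(\delta_{-K},\dots,\delta_K)$, let $Q$ be the cyclic shift, and put $a=\|Q\tilde\delta-\tilde\delta\|_{\ell^2}$ and $b=\|\tilde\delta\|_{\ell^2}$. We have $\|Q^j\tilde\delta-\tilde\delta\|_{\ell^2}\le\min(ja,2b)$, and $\sin(\pi j/N)\ge2j/N$ for $1\le j\le K$. Grouping pairs by cyclic distance gives
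\begin{equation}
\label{eq:half}
\sum_{n<n'}\frac{\epsilon^2}{\sin^2x}
=\sum_{j=1}^K\frac{\pi^2\|Q^j\tilde\delta-\tilde\delta\|_{\ell^2}^2}{N^2\Delta^2\sin^2(\pi j/N)}
\le\frac{\pi^2}{4\Delta^2}\int_0^\infty\min\Big(a^2,\frac{4b^2}{s^2}\Big)\dd s=\frac{\pi^2ab}{\Delta^2}.
\end{equation}

\textit{Step 3.} We pass to the singular values $s_1,\dots,s_m$ of $B$. Multiplication by $U^*$ does not increase the Frobenius norm, so $\sum s_j^2\le(m/N)\sum\rho_n^2$. Together with (\ref{eq:jensen}) and (\ref{eq:half}), this gives
\[
\sum_j\psi(s_j^2)=\sum_js_j^2-m-2\log\det B\le\Gamma_N:=\frac mN\sum_n\psi(\rho_n^2)+\frac{m^2\pi^2ab}{\gamma^2N^2\Delta^2}.
\]
Each term on the left is nonnegative, and $\psi(s)\ge-1-\log s$. Consequently $s_j^2\ge e^{-1-\Gamma_N}$ for every $j$. Since $m/N\to\Delta/\pi$, we have $\Gamma_N\to\Gamma$.

\textit{Step 4.} We let $N\to\infty$. Suppose first that $\hat v\in C_c^\infty(-1,1)$. By Poisson summation,
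\[
v_N(t):=\sum_{j\in\mathbb Z}v(t+jN\Delta)=\frac1{N\Delta}\sum_{|k|\le d}\hat v(\xi_k)e^{i\xi_kt}.
\]
Thus $B$ maps the vector $(\hat v(\xi_k))$ to $(X_N(\xi_k))$, where $X_N(\xi)=\Delta\sum_{|n|\le K}\rho_nv_N(\tau_n)e^{-i\xi n\Delta}$. By Step 3,
\[
\sum_{|k|\le d}|X_N(\xi_k)|^2\ge e^{-1-\Gamma_N}\sum_{|k|\le d}|\hat v(\xi_k)|^2 .
\]
Because $v$ decays rapidly, $X_N$ converges uniformly to the continuous function $\Delta\sum_n\rho_nv(\tau_n)e^{-i\xi n\Delta}$. On $[-1,1]$ this is the Fourier transform of $L_\Delta(\rho_nv(\tau_n))$. Dividing by $N\Delta$ and taking the limit of the Riemann sums proves the claim for these $v$. They are dense in $\PW$, and the operator is bounded by (\ref{eq:L}) and (\ref{eq:PP}), so the claim holds in general.
\end{IEEEproof}

To prove the theorem for $\Delta>0$, take $\tau_n=\tau(n\Delta)$ and $\rho_n=\rho(n\Delta)$ from Lemma~\ref{lem:compare}. Put $\mathcal E=\|f_1\|^2+\|f_2\|^2$. We have $|\delta|\le|f_1\circ\tau|+|f_2\circ\tau|$, and every convex combination of $G_1$ and $G_2$ is expanding with the constant given in the lemma. Hence (\ref{eq:PP}), (\ref{eq:rho}), and Minkowski's inequality give
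\begin{equation}
\label{eq:l2}
\|\delta\|_\Delta^2+\|1/\rho-1\|_\Delta^2\le C\mathcal E,
\end{equation}
where $C$ depends only on an upper bound for the slopes. In particular $\rho_n\to1$, so $(\rho_n)$ is bounded and $(\rho_n-1)\in\ell^2$. Proposition~\ref{prop:linear} and (\ref{eq:secant}) now show that $L_\Delta\eta=0$ forces $v=0$. This proves (a).

Under the hypothesis of (b) we can take $\gamma=1/2$. Moreover $1/2\le\rho\le1/(1-\beta)$, so $\psi(\rho^2)\le C_\beta(1/\rho-1)^2$. Since $\delta=\min(h_1,h_2)$ and $\|h_j'\|^2=\int (f_j')^2/g_j'\le\|f_j\|^2/(1-\beta)$, the Cauchy--Schwarz inequality gives
\[
\|\nabla\delta\|_{\ell^2}^2\le\Delta\mathcal E/(1-\beta).
\]
Also $\|\delta\|_{\ell^2}^2\le C\mathcal E/\Delta$ by (\ref{eq:l2}). Therefore $\Gamma\le C_\beta\mathcal E$, independently of $\Delta$, and (b) follows for $\Delta>0$.

Finally, apply (\ref{eq:quad}) to $h_jw$ with $w\in\PW$. It gives $\|Y_\Delta f_j-Y_0f_j\|\le\frac\Delta2(\|h_j\|+\|h_j'\|)$, so the case $\Delta=0$ follows by taking a limit.\hfill$\square$

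\section{Proof of Theorem \ref{thm:guard}}
\label{app:guard}
As in the classical proof of the Sturm--Hurwitz theorem (see \cite{EN}), we test $\eta$ against a bandlimited function with the same signs. We construct it by moving the real zeros of $v$, a device from the theory of complete exponential systems \cite{Redheffer}. All constants in this appendix depend only on $A,\Delta_0,\nu,\Omega,T$.

\begin{lemma}
\label{lem:test}
Under the hypotheses of Theorem~\ref{thm:guard}, suppose that $v(t_0)\ne0$ and that $|v(t)|\le|v(t_0)|(1+|t-t_0|)^\nu$ for all real $t$. Then there is a real function $w$ with spectrum in $[-\Omega,\Omega]$ such that
\[
|w(u)|\le C(1+|u-t_0|)^{-\nu},\qquad \int\eta w\dd\mu_\Delta\ge c|v(t_0)| .
\]
\end{lemma}

\begin{IEEEproof}
Translate both axes so that $t_0=0$. This replaces $\mu_\Delta$ by a translate $\mu$. The $\mu$-measure of an interval differs from its length by at most $\Delta$. Define the running maximum
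\[
\chi(t)=\sup_{s\le t}\max\{g_1(s),g_2(s)\}.
\]
It is nondecreasing and $(1+A)$-Lipschitz, and it satisfies $|\chi(t)-t|\le A$ and $\chi(\tau(u))=u$.

Put $E=v/v(0)$. The Phragm\'en--Lindel\"of principle \cite{Boas}, applied to $E(z)e^{iz}/(z+i)^\nu$ in the upper half-plane, and conjugate symmetry give
\begin{equation}
\label{eq:growth}
|E(z)|\le C(1+|z|)^\nu e^{|\mathrm{Im}\,z|}.
\end{equation}
Let $Z(r)$ count the zeros of $E$ in $|z|\le r$ with multiplicity. By Jensen's formula,
\begin{equation}
\label{eq:zeros}
\int_0^r\frac{Z(s)}s\dd s\le\frac{2r}\pi+C\log(2+r),\qquad\text{and hence}\qquad Z(r)\le C(1+r).
\end{equation}

\textit{Step 1.} We find a level that stays away from the displaced zeros. Since $\Delta_0<\pi$, there are $D>2/\pi$ and $0<\ell<1$ with $D(2\ell+\Delta_0)<2$. Choose $R_1>0$ so that
\begin{equation}
\label{eq:count}
2(R-A-2)-\Delta_0>DR(2\ell+\Delta_0)\qquad\text{for all }R\ge R_1 .
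\end{equation}
Choose $R_2$ so that $D(R_2-R_1)$ exceeds the first bound in (\ref{eq:zeros}) at $r=R_2$. Then $Z(R)\le DR$ for some $R\in[R_1,R_2]$.

From the interval $|u|\le R-A-2$, remove the open intervals of radius $\ell$ centered at $\chi(\mathrm{Re}\,z)$, for all zeros $z$ with $|z|\le R$. By (\ref{eq:count}), some point $u_0$ in the support of $\mu$ remains.

Let $|u-u_0|\le\ell/2$. Then $|\tau(u)|\le R-1$. Since $\chi(\tau(u))=u$, the Lipschitz bound on $\chi$ shows that $\tau(u)$ is at distance at least $\ell/(2+2A)$ from every zero of $E$. The entire functions that satisfy (\ref{eq:growth}) and $E(0)=1$ form a compact family. Hurwitz's theorem therefore gives a uniform bound
\begin{equation}
\label{eq:minmod}
|E(\tau(u))|\ge c\qquad\text{for }|u-u_0|\le\ell/2 .
\end{equation}
Indeed, otherwise a nonzero limit function would have a zero that is not a limit of zeros of the approximating functions.

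\textit{Step 2.} We move the zeros. Let $x_j$ be the real zeros of $E$, repeated by multiplicity. Put $s_0=\tau(u_0)$, $a_j=x_j-s_0$, and $b_j=\chi(x_j)-u_0$. By Step 1, $|a_j|\ge c$ and $|b_j|\ge\ell$. Also $|a_j-b_j|\le2A$, so $|b_j|\ge c|a_j|$. At most $C(1+r)$ of the $a_j$ lie in $[-r,r]$. Define
\[
W(z)=\frac{E(s_0+z)}{E(s_0)}\prod_j\frac{1-z/b_j}{1-z/a_j}
=\frac{E(s_0+z)}{E(s_0)}\prod_j\Big(1+\frac{z(b_j-a_j)}{b_j(a_j-z)}\Big).
\]
The product converges because $\sum a_j^{-2}<\infty$, and its poles are cancelled by zeros of $E(s_0+z)$. Thus $W$ is entire and real on $\R$, $W(0)=1$, and its real zeros are exactly the $b_j$.

Fix $z$ and put $r=1+|z|$. By subharmonicity, $\log|W(z)|$ is at most the mean of $\log|W(\zeta)|$ over the disk $|\zeta-z|\le\sqrt r$, on which $|\zeta|\le2r$. The logarithm of the modulus of the $j$th factor is at most
\[
\frac{C|\zeta|}{|a_j||\zeta-a_j|}\le
\begin{cases}
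Cr/a_j^2,&|a_j|>4r,\\
C/|a_j|+C/|\zeta-a_j|,&|a_j|\le4r .
\end{cases}
\]
The terms in the first case sum to at most $C$. In the second case there are at most $Cr$ terms, $\sum1/|a_j|\le C\log(2+r)$, and the mean of $1/|\zeta-a_j|$ over the disk is at most $2/\sqrt r$. Using (\ref{eq:growth}) and (\ref{eq:minmod}) for the factor in front of the product, we obtain
\begin{equation}
\label{eq:W}
|W(z)|\le\exp\big(|\mathrm{Im}\,z|+C\sqrt{1+|z|}\big).
\end{equation}

\textit{Step 3.} We localize $W$ with a product of Ingham's type \cite{Ingham}. Let $\epsilon_j=\epsilon j^{-4/3}$, with $\epsilon$ chosen so that $2\sum_{j\ge1}\epsilon_j=\Omega-1$, and put
\[
\varphi(z)=\prod_{j\ge1}\Big(\frac{\sin\epsilon_jz}{\epsilon_jz}\Big)^2 .
\]
This function has exponential type at most $\Omega-1$, and $\varphi(0)=1$. For real $x$ every factor lies in $[0,1]$, and the first $\lfloor(\epsilon|x|/2)^{3/4}\rfloor$ factors are at most $1/4$. Hence $0\le\varphi(x)\le C\exp(-c|x|^{3/4})$. Set
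\[
w(u)=\mathrm{sgn}(v(s_0))\,W(u-u_0)\,\varphi(u-u_0).
\]
The required decay follows from (\ref{eq:W}) and $|u_0|\le R_2$. The Paley--Wiener theorem places the spectrum of $w$ in $[-\Omega,\Omega]$.

\textit{Step 4.} We compare signs. Suppose that $w(u)\ne0$, so that no $\chi(x_j)$ equals $u$ or $u_0$. Since $\chi$ is nondecreasing and $\chi\circ\tau$ is the identity, $\chi(x_j)$ lies between $u_0$ and $u$ exactly when $x_j$ lies between $s_0$ and $\tau(u)$. Counting these zeros shows that $w(u)$ has the sign of $v(\tau(u))$. By Lemma~\ref{lem:compare}, $\eta w\ge0$ everywhere.

We have $|w(u_0)|=1$, and $\|w'\|_\infty\le C$ by Bernstein's inequality. Hence $|w|\ge1/2$ on $[u_0-r_0,u_0+r_0]$ for a constant $r_0\in(0,\ell/2]$. On this interval $|\eta|\ge c|v(0)|$, by (\ref{eq:secant}) and (\ref{eq:minmod}). Its $\mu$-measure is at least $\max(\Delta,2r_0-\Delta)\ge r_0$. The lower bound for the integral follows.
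\end{IEEEproof}

To prove the theorem, assume $v\not\equiv0$ and fix $t$. Let $t_0$ maximize $|v(s)|(1+|s-t|)^{-\nu}$ over $s\in\R$. The maximum exists because $v$ is bounded and continuous. The inequality
\begin{equation}
\label{eq:peetre}
1+|s-t|\le(1+|s-t_0|)(1+|t_0-t|)
\end{equation}
shows that $t_0$ satisfies the hypothesis of Lemma~\ref{lem:test}. The resulting $w$ has the sampling expansion $w(u)=T\sum_mw(mT)\kappa(mT-u)$. Therefore
\[
c|v(t_0)|\le\int\eta w\dd\mu_\Delta=T\sum_mw(mT)\big(y_m(f_1)-y_m(f_2)\big)
\le C\sum_m\frac{|y_m(f_1)-y_m(f_2)|}{(1+|mT-t_0|)^\nu}.
\]
By the choice of $t_0$, $|v(t)|\le|v(t_0)|(1+|t_0-t|)^{-\nu}$. Applying (\ref{eq:peetre}) with $s=mT$ gives (\ref{eq:local}).\hfill$\square$

\section{Proof of Theorem \ref{thm:threshold}}
\label{app:threshold}
\textit{Part (a).} Let $\beta\le1/2$. Then $|\rho-1|\le2\beta$, and $\delta=\min(h_1,h_2)$ is $2\beta$-Lipschitz. We freeze $\delta$ on long windows. Take a Schwartz function $\theta\in\PW$ with $\|\theta\|=1$, and put
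\[
\theta_x(u)=R^{-1/2}\theta((u-x)/R),\qquad v_x=\theta_xv .
\]
Let $R\ge1$ be so large that $(1+1/R)\Delta<\pi$ and $\cos s\ge\frac34\cos A$ for $|s|\le A(1+1/R)$.

The function $v_x$ has spectrum in $|\xi|\le1+1/R$. The product $v_x(u+\delta(x))v_x(u)$ thus has spectrum in $|\xi|\le2+2/R$, and by Poisson summation its integrals against $\mu_\Delta$ and $\mu_0$ agree. Plancherel's theorem gives
\[
\int v_x(u+\delta(x))v_x(u)\dd\mu_\Delta(u)=\frac1{2\pi}\int\cos(\xi\delta(x))|\hat v_x(\xi)|^2\dd\xi\ge\tfrac34\cos A\,\|v_x\|^2 .
\]
Integrating in $x$ and using $\int\theta_x(u)^2\dd x=1$, we get $\int\tilde vv\dd\mu_\Delta\ge\frac34\cos A\,\|v\|^2$, where
\[
\tilde v(u)=\int v(u+\delta(x))\,\theta_x(u+\delta(x))\,\theta_x(u)\dd x .
\]

Let $v^*(u)=\max_{|s|\le2}(|v(u+s)|+|v'(u+s)|)$. Inequality (\ref{eq:sob}), applied to $v$ and $v'$, gives $\|v^*\|_\Delta\le C\|v\|$. Since $|\delta|\le A<2$,
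\[
|\theta_x(u+\delta(x))-\theta_x(u)|\le CR^{-3/2},\qquad
|v(u+\delta(x))-v(\tau(u))|\le2\beta|x-u|\,v^*(u).
\]
It follows that $|\tilde v-v\circ\tau|\le C(R^{-1}+\beta R)v^*$. We also have $|\eta-v\circ\tau|\le2\beta v^*$. Hence, by (\ref{eq:L}),
\[
\langle L_\Delta\eta,v\rangle\ge\big(\tfrac34\cos A-C(R^{-1}+\beta R)\big)\|v\|^2 ,
\]
where $C$ depends only on $\theta$. Choose $R$ large and then $\beta$ small. The Cauchy--Schwarz inequality proves (a).

\textit{Part (b).} Let $P_-$ be the orthogonal projection of complex $L^2(\R)$ onto the functions with spectrum in $(-\infty,0]$. We use the Hartman--Wintner theorem \cite{HW}, transferred from the circle by the Cayley transform. It states that, for real bounded $s$, the self-adjoint operator $a\mapsto P_-(sa)$ on the range of $P_-$ has spectrum $[\operatorname{ess\,inf}s,\operatorname{ess\,sup}s]$.

For $s=\mathrm{sgn}$, zero is therefore an approximate eigenvalue. Given $\epsilon>0$, we can thus choose $a$ with $\hat a\in C_c^\infty(-\infty,0)$, $\|a\|=1$, and $\|P_-(a\,\mathrm{sgn})\|<\epsilon$.

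Truncate $\frac\pi2\mathrm{sgn}$ to a long interval, and convolve it with a nonnegative Schwartz approximate identity of compact spectrum. This produces real Schwartz functions $\phi$ of compact spectrum, with $|\phi|\le\pi/2$, that tend to $\frac\pi2\mathrm{sgn}$ almost everywhere. Since $e^{-i(\pi/2)\mathrm{sgn}}=-i\,\mathrm{sgn}$ almost everywhere, dominated convergence lets us fix $\phi$ so that the Schwartz function $b=ae^{-i\phi}$ satisfies $\|P_-b\|<2\epsilon$.

For $\lambda>0$, put
\[
f_2(t)=\phi(\lambda t),\qquad v(t)=\lambda\,\mathrm{Re}\big(a(\lambda t)e^{it}\big),\qquad f_1=f_2+v .
\]
For small $\lambda$ both signals belong to $\PW$, have amplitude at most $\pi/2+O(\lambda)$, and have slope $O(\lambda)$. They therefore lie in $\mathcal C(A,\beta)$. Moreover $\|v\|^2=\lambda/2$.

Uniformly in $u$, we have $\rho(u)=1+O(\lambda)$ and $\tau(u)=u-\phi(\lambda u)+O(\lambda)$. By (\ref{eq:secant}),
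\[
\eta(u)=\lambda\,\mathrm{Re}\big(b(\lambda u)e^{iu}\big)+O\big(\lambda^2(1+|\lambda u|)^{-1}\big).
\]
The remainder has $\|\cdot\|_\Delta$ norm $O(\lambda^{3/2})$. The main term has Fourier transform
\[
\tfrac12\,\hat b\big((\xi-1)/\lambda\big)+\tfrac12\,\overline{\hat b\big(-(\xi+1)/\lambda\big)} .
\]
If $\Delta>0$, sampling adds copies centered at $\pm1+2\pi k/\Delta$ for $k\ne0$. These centers are at a positive distance from $[-1,1]$ because $\Delta<\pi$, so their contribution there is smaller than every power of $\lambda$. Integrating over $[-1,1]$ gives $\|L_\Delta\eta\|^2=\frac\lambda2\|P_-b\|^2+o(\lambda)$. Hence $S_\Delta(A,\beta)\le2\epsilon$, and $\epsilon$ was arbitrary.\hfill$\square$

\section{Proofs of Theorem \ref{thm:recon} and Proposition \ref{prop:sharp}}
\label{app:recon}
\begin{lemma}
\label{lem:warp}
Let $g$ be an increasing bijection of $\R$ with $|g(t)-t|\le A$. If $w,w'\in L^2$, then $\|w\circ g-w\|\le A\|w'\|$.
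\end{lemma}
\begin{IEEEproof}
By the Cauchy--Schwarz inequality, $|w(g(t))-w(t)|^2$ is at most $A$ times the integral of $|w'|^2$ between $t$ and $g(t)$. A point $u$ lies between $t$ and $g(t)$ exactly when $t$ lies between $g^{-1}(u)$ and $u$. The latter interval has length at most $A$. Integrate in $t$ and apply Fubini's theorem.
\end{IEEEproof}

\textit{Step 1.} We prove (\ref{eq:contr}) with the first expression for $q$. For $0\le s\le1$, let $g^s=g_2+sv$ and let $G^s$ be its inverse. Since $f_2+sv\in\B_A$, we have $(g^s)'\ge1-A$ and $|(g^s)''|\le A$. Implicit differentiation in $s$ gives $\eta=\int_0^1v(G^s)(G^s)'\dd s$. Thus, for $w\in\PW$,
\[
\langle L_\Delta\eta,w\rangle=\int_0^1\!\!\int\Phi_s\dd\mu_\Delta\dd s,\qquad \Phi_s=v(G^s)(G^s)'w .
\]
Fix $s$ and write $g=g^s$. A change of variables gives $\int\Phi_s\dd u=\langle v,w\circ g\rangle$. By Lemma~\ref{lem:warp}, this differs from $\langle v,w\rangle$ by at most $A\|v\|\|w\|$. The same change of variables gives
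\begin{align*}
\|\Phi_s'\|_1&=\int\Big|\frac{v'\,w(g)}{g'}+v\,w'(g)-\frac{v\,w(g)\,g''}{(g')^2}\Big|\dd t\\
&\le\Big(\frac1{1-A}+1+\frac A{(1-A)^2}\Big)\frac{\|v\|\|w\|}{\sqrt{1-A}}\le\frac{2\|v\|\|w\|}{(1-A)^{5/2}}.
\end{align*}
Apply (\ref{eq:quad}), integrate in $s$, and take the supremum over $\|w\|=1$.

\textit{Step 2.} We prove (\ref{eq:contr}) with the second expression. By (\ref{eq:secant}),
\[
\eta(u)-v(u)=(\rho(u)-1)v(\tau(u))+\delta(u)\int_0^1v'(u+s\delta(u))\dd s .
\]
Here $|\rho-1|\le A/(1-A)$ and $|\delta|\le A$. Each map $u\mapsto u+s\delta(u)$ is $\frac12$-expanding, and $2+2\Delta<9$. Hence (\ref{eq:PP}) gives
\[
\|\eta-v\|_\Delta\le3\Big(\frac A{1-A}+A\Big)\|v\|\le\frac{6A}{1-A}\|v\| .
\]
Together with (\ref{eq:L}), this completes the proof of (\ref{eq:contr}).

\textit{Step 3.} The projection $\Pi$ is nonexpansive and fixes $f$. By (\ref{eq:contr}), the iterates (\ref{eq:iter}) satisfy $\|f^{(k+1)}-f\|\le q\|f^{(k)}-f\|+\|y-Y_\Delta f\|$, which gives (a).

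For (b), let $r=\|f^{(k)}-f\|$. If $r$ is small, then $f^{(k)}\in\B_A$, and Step 2 gives $\|z\|=\|h-h^{(k)}\|_\Delta\le Cr$. Since $z$ is bandlimited to $\pi/\Delta$, the quantities $\|z\|_\infty$, $\|z'\|_\infty$, and $\|z'\|$ are also at most $Cr$, where $C$ depends on $A$ and $\Delta$. Thus $\mathrm{id}+z$ is an increasing bijection for small $r$, and Lemma~\ref{lem:warp} gives
\[
\|z\circ(\mathrm{id}+z)^{-1}-z\|\le\|z\|_\infty\|z'\|\le Cr^2 .
\]
Finally, $-L_0z=Y_\Delta f-Y_\Delta f^{(k)}$. It follows from (\ref{eq:contr}) that $\|f^{(k+1)}-f\|\le qr+Cr^2$. A sufficiently small ball about $f$ is therefore invariant, and (b) follows.\hfill$\square$

\medskip
\textit{Proof of Proposition~\ref{prop:sharp}.} For $\Delta>\pi$, take $f(t)=\epsilon\sin(\pi t/\Delta)\phi(t)$, where $\phi\in L^2$ is real, nonzero, and bandlimited to $1-\pi/\Delta$. For small $\epsilon>0$, the function $g$ is strictly increasing and $g(n\Delta)=n\Delta$. Hence $t_n=n\Delta$.

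For $0\le\Delta\le\pi$, let $0<r\le1/13$. The ball $\|f\|\le r$ in $\PW$ lies in $\B_{1/13}$, where $q\le1/2$. Choose a nonzero $y\in\PW$ with $\|y\|\le r/2$ and $\hat y=0$ on $[-\Omega,\Omega]$. By (\ref{eq:contr}) and $Y_\Delta0=0$, the map $f\mapsto y+f-Y_\Delta f$ is a contraction of this ball into itself. Its fixed point satisfies $Y_\Delta f=y$ and is therefore nonzero.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{MLO} P. Mart\'inez-Nuevo, H.-Y. Lai, and A. V. Oppenheim, ``Delta-ramp encoder for amplitude sampling and its interpretation as time encoding,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 10, 2019; arXiv:1802.04672.

\bibitem{FG} H. G. Feichtinger and K. Gr\"ochenig, ``Theory and practice of irregular sampling,'' in \emph{Wavelets: Mathematics and Applications}. CRC Press, 1994, pp. 305--363.

\bibitem{LT} A. A. Lazar and L. T. T\'oth, ``Time encoding and perfect recovery of bandlimited signals,'' in \emph{Proc. IEEE ICASSP}, vol. 6, 2003.

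\bibitem{TR} N. T. Thao and D. Rzepka, ``Time encoding of bandlimited signals: Reconstruction by pseudo-inversion and time-varying multiplierless FIR filtering,'' arXiv:1911.12945.

\bibitem{NKE} H. Naaman, Y. Kvich, and Y. C. Eldar, ``Time-based sampling in shift-invariant spaces,'' arXiv:2611.38969.

\bibitem{LM} H. J. Landau and W. L. Miranker, ``The recovery of distorted band-limited signals,'' \emph{J. Math. Anal. Appl.}, vol. 2, pp. 97--104, 1961.

\bibitem{Sun} Q. Sun, ``Localized nonlinear functional equations and two sampling problems in signal processing,'' arXiv:1304.2664.

\bibitem{Logan} B. F. Logan, ``Properties of high-pass signals,'' doctoral dissertation, Columbia University, 1965.

\bibitem{EN} A. Eremenko and D. Novikov, ``Oscillation of Fourier integrals with a spectral gap,'' \emph{J. Math. Pures Appl.}, vol. 83, pp. 313--365, 2004.

\bibitem{Jiang} F. Jiang, ``On a family of one-dimensional oscillation inequalities,'' arXiv:2608.04639.

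\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, vol. I. Stanford University Press, 1968.

\bibitem{Borodin} A. Borodin, ``Biorthogonal ensembles,'' \emph{Nuclear Phys. B}, vol. 536, pp. 704--732, 1999.

\bibitem{DD} I. Daubechies and R. DeVore, ``Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order,'' \emph{Ann. of Math.}, vol. 158, pp. 679--710, 2003.

\bibitem{Kadec} M. I. Kadec, ``The exact value of the Paley--Wiener constant,'' \emph{Soviet Math. Dokl.}, vol. 5, pp. 559--561, 1964.

\bibitem{Lyons} R. Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, vol. 98, pp. 167--212, 2003.

\bibitem{Redheffer} R. M. Redheffer, ``Completeness of sets of complex exponentials,'' \emph{Adv. Math.}, vol. 24, pp. 1--62, 1977.

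\bibitem{Ingham} A. E. Ingham, ``A note on Fourier transforms,'' \emph{J. London Math. Soc.}, vol. 9, pp. 29--32, 1934.

\bibitem{HW} P. Hartman and A. Wintner, ``The spectra of Toeplitz's matrices,'' \emph{Amer. J. Math.}, vol. 76, pp. 867--882, 1954.

\end{thebibliography}
\end{document}
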